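# Near-Optimal Infinite Horizon Control of Random Partially Observable Probabilistic Automata in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Ray proposed that infinite horizon control under partial observation becomes tractable when the plant is a probabilistic finite state automaton supervised by disabling events. In the worst case this is false, since no algorithm approximates the optimal long-run performance. We prove that it is true for random plants.

The alphabet is fixed, and each letter is controllable, uncontrollable or hidden. The transition map on $n$ states is uniformly random. The event probabilities and rewards of the states are i.i.d., and one hidden and one observable uncontrollable event have probabilities bounded away from zero. We show that the optimal long-run performance converges in probability to a constant. For rational data and fixed $\varepsilon$, an algorithm that never errs finds an $\varepsilon$-optimal supervisor with probability tending to one, in time polynomial in $n^{1/\varepsilon}$ and the input length. The observations need not be informative.

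We also find a sharp threshold. When rewards are non-constant and independent of the event probabilities, supervision has asymptotic value if and only if an explicit information drift is positive.

**Keywords:** POMDP; Language Measure; Discrete Event Systems; Random Automata; Average-Case Complexity

## 1. Introduction & Motivation

### 1.1 Known Results on Long-Run POMDPs

The long-run optimum of a partially observable Markov decision process (POMDP) cannot be approximated by any algorithm [7, 16]. Finite-memory policies come arbitrarily close to it [4], but one cannot tell in general when they have done so.

Positive results assume some structure. The long-run value is approximable under a Doeblin condition [3]. It is also approximable for revealing POMDPs, where the problem is EXPTIME-complete [1]. Reachability values are approximable for posterior-deterministic POMDPs, in which a known state stays known [9]. For finite horizons, quasipolynomial planning is possible when one observation separates any two state distributions [11].

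### 1.2 Probabilistic Regular Language Based Models

Chattopadhyay and Ray [6] model the plant as a probabilistic finite state automaton (PFSA). Events are random, each event determines the next state, some events are hidden, and the supervisor acts by disabling events. Building on the fully observed theory [5], they assert that the infinite horizon problem is approximable and no harder than under perfect observation.

Their argument uses the linearity of performance in the state estimate. Linearity holds for a fixed supervisor, but the optimum over supervisors is only convex. Proposition 2.1 below shows that approximability fails in the worst case.

This leaves the question of whether a *typical* PFSA is tractable. A random automaton over a fixed alphabet is a demanding test. Its state is repeatedly obscured by hidden events, and one observation carries only $O(1)$ of the $\log_2 n$ bits needed to name the state.

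### 1.3 Contribution

Theorem 2.1 answers the question for the random plants of Definition 2.3, which have i.i.d. state data, a uniform transition map, and two distinguished events of probability bounded below. The undiscounted optimum can be approximated in polynomial time on all but a vanishing fraction of these plants, and every answer returned is certified. We know of no earlier average-case result of this kind for partially observed control. It is similar in spirit to generic decidability of the halting problem [12].

The proof distinguishes two regimes by a number $D^\star$. If $D^\star\le0$, even a supervisor with unlimited memory and full knowledge of the plant gains nothing asymptotically from that knowledge. If $D^\star>0$, the state can be located in logarithmic time, and a near-optimal supervisor can work from a bounded list of hypotheses.

Thresholds for *passive* tracking are known in road tracking [18] and for planted directed polymers on trees [10, 13]. They are related to Biggins' theorem, in the form given by Lyons [15], and they resemble data-rate theorems in control [17]. Our path score is Fano's metric [8], and we use standard exploration arguments for sparse random digraphs, as in [2]. The new difficulty is that the supervisor knows the random environment, can steer through it, and acts for unbounded time on a finite graph.

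Section 2 states the result. Section 3 solves the problem on an infinite tree, and Section 4 transfers the solution to finite plants. Section 5 gives examples and Section 6 concludes. Two technical lemmas are proved in the appendices.

## 2. Preliminary Concepts & Main Result

### 2.1 The PFSA Model

Fix an alphabet $\Sigma$ of size $B$. It is partitioned into non-empty sets $\Sigma_c$ (controllable), $\Sigma_u$ (uncontrollable) and $\Sigma_h$ (hidden, and also uncontrollable). Letters of $\Sigma_c\cup\Sigma_u$ are observable. Fix $u\in\Sigma_u$, $h\in\Sigma_h$ and $p\in(0,1/2)$, and put $\lambda=1-p$.

**Definition 2.1 (Plant).** A *label* is a pair $(\tilde\pi,\chi)$, where $\chi\in[-1,1]$ and $\tilde\pi$ is a probability vector on $\Sigma$ with $\tilde\pi(u),\tilde\pi(h)\ge p$. A *plant* $G$ consists of a state set $Q$, a map $\delta:Q\times\Sigma\to Q$, and a label $(\tilde\pi(x,\cdot),\chi(x))$ for each state $x$.

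At state $x$ the plant generates $\sigma$ with probability $\tilde\pi(x,\sigma)$ and earns $\chi(x)$. It moves to $\delta(x,\sigma)$ unless $\sigma$ is disabled. A disabled event is observed and leaves the state unchanged.

The *record* is the string of observed events, with disabled ones written $\bar\sigma$. A *supervisor* chooses the disabled subset of $\Sigma_c$ from the record, possibly at random. Equivalently, it accepts or disables each controllable event on seeing it. It may depend on the whole plant. Randomized supervisors are mixtures of deterministic ones, so upper bounds need only treat the latter.

**Remark 2.1.** These are the semantics of [6], with controllability determined by the observed letter. An event that is hidden at some states only is represented by two letters, one of which has probability zero at each state.

**Definition 2.2 (Performance).** Let $x_0=q,x_1,\dots$ be the states at which successive events are generated under a supervisor $S$. The renormalized language measure and the infinite horizon optimum are
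$$\nu_\theta(q,S)=\theta\sum_{k\ge0}(1-\theta)^k\,\mathbf E_G\,\chi(x_k),\qquad \nu^\star(q)=\sup_S\liminf_{\theta\to0^+}\nu_\theta(q,S).$$
A supervisor $S$ *certifies* the interval $[c_-,c_+]$ if, for every $q$,
$$c_-\le\liminf_{\theta\to0^+}\nu_\theta(q,S)\le\limsup_{\theta\to0^+}\sup_{S'}\nu_\theta(q,S')\le c_+ .$$

Here $\mathbf E_G$ and $\mathbf P_G$ refer to a given plant. The symbols $\mathbf E$ and $\mathbf P$ also average over the plant.

### 2.2 Random Plants & Information Drift

**Definition 2.3 (Random plants).** Let $\mu$ be a law on labels under which every letter has positive mean probability. The plant $G_n$ has $n$ states, i.i.d. labels of law $\mu$, and, independently of the labels, i.i.d. uniform transitions $\delta(x,\sigma)$. The *tree plant* has state set $\Sigma^*$, transitions $\delta(x,\sigma)=x\sigma$, and i.i.d. labels of law $\mu$.

A *move* is an event that is not disabled. A *cycle* ends at each observable move. Write $X_t$ for the state after $t$ cycles and $Z_d$ for the state after $d$ moves. Two facts hold in every plant under every supervisor, also conditionally on the past.

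* **(F1)** The event $u$ ends a cycle. So the number of events in $t$ cycles is dominated by a sum of $t$ independent geometric variables of mean $1/p$. It exceeds $2t/p$ with probability exponentially small in $t$, and that event contributes $o(t)$ to expected rewards.
* **(F2)** Both $u$ and $h$ have probability at least $p$ of being the next move. So each move equals any given letter with conditional probability at most $\lambda$. We call any random sequence of moves with this last property a *spreading walk*.

The *outcome* of a cycle is $(y,w)$, where $y$ is its record and $w\in\Sigma_h^*$ is its word of hidden events. A *rule* is a supervisor for one cycle that does not depend on the plant.

Let $P_x(y,w)$ be the probability of $(y,w)$ from $x$, given the labels, under any deterministic rule that permits $y$. It depends only on the labels of the states reached from $x$ by prefixes of $w$. Put $P_x(y)=\sum_wP_x(y,w)$, and let $\bar P(y)=\mathbf EP_x(y)$ on the tree. The *score* of the cycle is
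$$\xi=\log\frac{P_x(y,w)}{\bar P(y)} .$$

**Definition 2.4.** Let $\mathbf E_s$ denote expectation for one cycle of the tree plant under the rule $s$. The *information drift* and the *uninformed value* are
$$D(s)=\mathbf E_s\xi,\qquad D^\star=\sup_sD(s),\qquad \bar g=\sup_s\frac{\mathbf E_s[\text{total of }\chi\text{ over the events of the cycle}]}{\mathbf E_s[\text{number of events in the cycle}]} .$$

Thus $D(s)$ is the mutual information between the labels and $(y,w)$, minus the conditional entropy of $w$ given $y$.

### 2.3 The Main Result

"With high probability" (whp) means with probability tending to one as $n\to\infty$.

**Theorem 2.1.** For every $\mu$ as in Definition 2.3 there is a constant $g$ with the following properties.

1. *(Limit)* In $G_n$, $\max_q|\nu^\star(q)-g|\to0$ in probability.
2. *(Approximation)* Algorithm 4.1 takes a finite plant with rational labels and a rational $\varepsilon\in(0,1)$, and does not use $\mu$. Whenever it halts, it returns an interval of length $\varepsilon$ and a randomized finite-memory supervisor that certifies it. If $\mu$ is carried by rational labels and $\varepsilon$ is fixed, then whp it halts on $G_n$ within time $n^{O(1/\varepsilon)}$ times a polynomial in the input length. The implied constant depends on $\mu$.
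3. *(Threshold)* If $D^\star\le0$, then $g=\bar g$, and repeating a rule chosen without looking at the plant is asymptotically optimal. If $\chi$ is non-constant and independent of $\tilde\pi$ under $\mu$, then $\bar g=\mathbf E\chi$, and $g>\bar g$ if and only if $D^\star>0$.

Some exceptional plants are unavoidable.

**Proposition 2.1.** No algorithm approximates $\nu^\star(q)$ within $1/7$ on all finite plants. This holds even with six equiprobable letters and $\chi\in\{0,1\}$.

*Proof.* Consider a rational probabilistic automaton in Rabin's sense, and let its value be the supremum of its acceptance probabilities. It is undecidable whether the value is at least $2/3$ or at most $1/3$, given that one of the two holds [7, 16].

Take $\Sigma_c=\{a,b,\#\}$, $\Sigma_u=\{u\}$ and $\Sigma_h=\{h_0,h_1\}$. The plant simulates the automaton and reads its $i$th letter as $a^ib$. Each random transition is made by a finite rejection sampler that reads $h_0,h_1$ as fair bits. Outside the samplers hidden letters are self-loops, and $u$ is always a self-loop. The letter $\#$ at an accepting state leads to a sink with $\chi=1$. Any other use of $\#$, an invalid code, or a controllable move inside a sampler leads to a rejecting sink. All states but the first sink have $\chi=0$.

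The observed events are independent of the bits consumed by the samplers. So $\nu^\star$ is at most the value of the automaton. Conversely, the supervisor can spell any word, waiting as long as it likes for each sampler to finish. The two values are therefore equal. ∎

## 3. Optimal Control on the Tree Plant

The *depth* of a tree state is its length, and its *level* is its number of observable letters. Cycle $t+1$ uses only labels of level $t$. It starts at an *entry point* of that level, meaning the root or a word ending in an observable letter. The subtrees at the entry points of level $t$ are independent copies of the tree plant, independent of all lower levels.

The *reward at offset* $c\in[-1,1]$ is the total of $\chi-c$ over the events concerned. Let $J_T^c(x,S)$ be its $\mathbf E_G$-expectation over $T$ cycles from $x$. Let $V_T^c(x)=\sup_SJ_T^c(x,S)$, and omit $x$ at the root. By (F1), $|V_T^c|\le2T/p$.

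We also use forests of $M$ independent trees, started at a uniformly chosen, undisclosed root. Their optimum is written $V_T^c[M]$. The posterior law of $X_t$ given the plant and the record is $b_t$. For a fixed record it depends only on labels below level $t$, and not on the supervisor.

The letters $C$ and $c_1$ denote positive constants that may change from line to line.

**Lemma 3.1 (Moments).** For some $\alpha_0>0$, both $\mathbf E_se^{\alpha_0|\xi|}$ and $\mathbf E_sP_x(y,w)^{-\alpha_0}$ are bounded uniformly in $s$. Also $\mathbf P_s(\xi\le-2)\ge c_1$ for every $s$.

*Proof.* There are at most $(2B)^L$ outcomes with $L$ events, and their total probability is at most $\lambda^{L-1}$. By Hölder's inequality,
$$\mathbf E_sP_x(y,w)^{-\alpha}\le\sum_L(2B)^{\alpha L}\lambda^{(1-\alpha)(L-1)},$$
which is finite for small $\alpha$. The same bound holds for $\bar P(y)^{-\alpha}$, and $e^{|\xi|}\le\max(P_x(y,w)^{-1},\bar P(y)^{-1})$.

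The outcome $(u,h^j)$ has probability at least $p^{j+1}$ under every rule, and its score is at most $\log(\lambda^j/p)$. Take $j$ large. ∎

### 3.1 The Limiting Value

A supervisor can steer, but it cannot spend much time in rare places.

**Lemma 3.2 (Rare states).** There are $K,\kappa>0$ with the following property. Mark each state whose subtree has a given property of probability at most $\eta$. Put
$$m_N=\frac1N\sup_S\mathbf E_G\#\{t<N:X_t\text{ is marked}\}.$$
Then $\mathbf E(m_N-K\eta^\kappa)^+\to0$ as $N\to\infty$.

*Proof.* We may assume that $\eta$ is small. Put $\eta_i=\eta^{(3/2)^i}$ and $k_i=\lfloor\log(1/\eta_i)/(4\log B)\rfloor$. Call the marked states 0-marked. Call $x$ $(i+1)$-marked if at least two of its descendants $k_i$ moves away are $i$-marked.

Marks at equal depth are independent, and $B^{2k_i}\eta_i^2\le\eta_{i+1}$. By induction, a state is $i$-marked with probability at most $\eta_i$. From a state that is not $(i+1)$-marked, a spreading walk is at an $i$-marked state after $k_i$ moves with probability at most $\lambda^{k_i}$.

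Write $d=k_0+\dots+k_{i-1}+r$ with $0\le r<k_i$. With probability at least $1-\eta_i^{3/4}$, no state of depth $r$ is $i$-marked. In that case every spreading walk is at a marked state after $d$ moves with probability at most $\sum_j\lambda^{k_j}\le C\eta^\kappa$, where $\kappa=\log(1/\lambda)/(4\log B)$. As $d\to\infty$, also $i\to\infty$. Sum over $d\le2N/p$ and use (F1). ∎

Suppose that, in any plant, $V_T^c(x)\le aT$ for all $x$ outside a set $A$, where $|a|\le2/p$. Averaging over all windows of $T$ consecutive cycles gives, at offset $c$,
$$\mathbf E_G[\text{reward of cycles }N_1+1,\dots,N_2]\le a(N_2-N_1)+\frac4p\,\mathbf E_G\#\{N_1\le t<N_2:X_t\in A\}+\frac{2T}p. \tag{1}$$
On the tree, (1) and Lemma 3.2 yield
$$\mathbf P(V_T^c>aT)\le\eta\ \text{ for some }T\quad\Longrightarrow\quad\mathbf E\Big(\frac{V_N^c}N-a-\frac{4K}p\eta^\kappa\Big)^+\to0. \tag{2}$$

**Definition 3.1.** Let $g$ be the least $c\in[-1,1]$ with $\liminf_T\mathbf E(V_T^c)^+/T=0$.

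These $c$ form a closed interval containing 1, because $V_T^c/T$ is decreasing and $(1/p)$-Lipschitz in $c$. Repeating a rule shows that $g\ge\bar g$. By (2),
$$\mathbf E(V_T^g)^+=o(T). \tag{3}$$

The next lemma says that bounded initial uncertainty costs nothing in the long run.

**Lemma 3.3.** For every fixed $M$, $\mathbf E\,|V_T^g[M]|=o(T)$.

*Proof.* The positive part is $o(T)$ by (3). The negative part vanishes if $g=-1$, so let $g>-1$. Suppose that $\mathbf P(V_T^g[M]<-\varepsilon T)\ge\eta_0>0$ along a sequence of $T$.

Consider the $2^k$ words of $\{u,hu\}^k$. Under every supervisor, each is the event sequence of the first $k$ cycles with probability at least $p^{2k}$, and all have the same record $u^k$. Form $\lfloor2^k/M\rfloor$ disjoint groups of $M$ words. Outside an event of probability $\eta'=(1-\eta_0)^{\lfloor2^k/M\rfloor}$, the forest below some group has value less than $-\varepsilon T$.

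Split off mass $p^{2k}$ from each word of that group, and bound the continuation of the remaining mass by $V_T^g(X_k)^+$. This gives
$$V_{T+k}^g\le\frac{2k}p-\varepsilon p^{2k}T+\sup_S\mathbf E_GV_T^g(X_k)^+ .$$
The last term is $o(T)$ in mean. Indeed, (3) applies to the finitely many states of bounded depth, and (F1) controls the depth of $X_k$.

Hence $\mathbf P\big(V_{T+k}^g>-\tfrac12\varepsilon p^{2k}(T+k)\big)\le2\eta'$ for some $T$. Since $\eta'$ is doubly exponentially small in $k$, we can choose $k$ with $(4K/p)(2\eta')^\kappa\le\varepsilon p^{2k}/4$. Then (2) gives $\mathbf E(V_N^g/N+\varepsilon p^{2k}/4)^+\to0$. So a slightly smaller offset also satisfies Definition 3.1, a contradiction. ∎

### 3.2 Dispersed Posteriors

**Lemma 3.4 (Averaging).** Fix $W$. There is $\kappa_1>0$ such that the following holds for all small $\beta$. Let $b$ be a fixed sub-probability vector on countably many independent trees, with entries at most $\beta$. For each tree $x$, let $F_x$ be a function of its labels and of the first $W$ cycles, bounded in absolute value by twice the number of events in those cycles. Let $F_x(S)$ be its expectation given the labels. Then
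$$\mathbf P\Big(\sup_S\sum_xb(x)\big(F_x(S)-\mathbf EF_x(S)\big)>\beta^{\kappa_1}\Big)\le\exp(-\beta^{-1/4}),$$
where $S$ ranges over fixed deterministic supervisors.

*Proof.* Let $L$ be the largest integer with $B^{L+1}\le\beta^{-1/4}$. Supervisors that agree on the first $L$ observed events give values within $Ce^{-c_1L}$ of each other, by (F1). There are at most $2^{\beta^{-1/4}}$ classes of such supervisors.

For one representative, $|F_x(S)|\le2W/p$ and $\sum_xb(x)^2\le\beta$. Hoeffding's inequality bounds the probability of a deviation $\beta^{1/4}$ by $\exp(-c_1\beta^{-1/2})$. Take a union bound. ∎

**Proposition 3.1.** If $D^\star\le0$, then $g=\bar g$.

*Proof.* *Step 1: a dispersed posterior stays dispersed for an infinite expected time.* Start uniformly on $M=2^k$ trees. Put
$$m=t+t_0,\qquad\beta_t=m^{-A},\qquad\omega_t=M^{-1}e^{\xi_1+\dots+\xi_t},\qquad d_t=\log(\beta_t/\omega_t),$$
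and let $\tau$ be the first $t$ with $d_t\le0$. The constants $A,t_0,M$ will be chosen in this order.

Given $\eta>0$, we claim that with probability at least $1-\eta$ the labels satisfy, for every supervisor and all $H,t$,
$$\mathbf E_G[\text{reward at offset }\bar g\text{ of the first }\tau\wedge H\text{ cycles}]\le1,\qquad\mathbf P_G(\tau>t)\ge(t+t_0)^{-19/20}. \tag{4}$$

Given the record $z$ of $t$ cycles and the labels below level $t$, the state $X_t=x$ determines $\omega_t=\omega(x,z)$. It also determines whether $\tau>t$, in which case we call $x$ *alive*. We have $b_t(x)=\omega(x,z)/\Omega(z)$, where $\Omega(z)$ is the probability of $z$ divided by the product $\bar P(z)$ of the factors $\bar P(y_i)$.

The numbers $\bar P(z)$ sum to one over the records that a deterministic supervisor permits. Hence $\mathbf P_G(\Omega<\beta_t^{1/2})\le\beta_t^{1/2}$. When $\Omega\ge\beta_t^{1/2}$, every alive state has $b_t(x)\le\beta_t^{1/2}$.

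Lemma B.1 supplies functions $U_m$ with values in $[0,m^{19/20}]$ that vanish on $(-\infty,0]$ and tend to $m^{19/20}$ at $+\infty$. They satisfy $\mathbf E_sU_{m+1}(d_{t+1})\ge U_m(d_t)$ whenever $d_t>0$ and $t_0$ is large. Consider two functions of cycle $t+1$:
$$F^{(1)}=\text{its reward at offset }\bar g,\qquad F^{(2)}=\frac{U_m(d_t)-U_{m+1}(d_{t+1})}m .$$
From an alive state, both have mean at most zero under every rule, once the labels of level $t$ are averaged.

Fix $z$ and condition on the labels below level $t$. Apply Lemma 3.4 to both functions, with $b$ the restriction of $b_t$ to the alive states of mass at most $\beta_t^{1/2}$. Take a union bound over all $t$ and all records of length at most $\beta_t^{-1/10}$. The total failure probability is at most
$$\sum_t2(2B)^{\beta_t^{-1/10}+1}\exp(-\beta_t^{-1/8}),$$
which is below $\eta$ for large $t_0$.

Longer records have probability at most $(t/p)\beta_t^{1/10}$. So outside the failure event, for every supervisor and $i=1,2$,
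$$\mathbf E_G\big[F^{(i)};\tau>t\big]\le\beta_t^{\kappa_1/2}+\frac2p\Big(\beta_t^{1/2}+\frac tp\beta_t^{1/10}\Big)\le m^{-3},$$
provided that $A$ and then $t_0$ are large.

Summing over $t$ gives the first part of (4). It also gives $\mathbf E_G[U_m(d_t);\tau>t]\ge U_{t_0}(d_0)-1$. Choose $M$ so large that $U_{t_0}(d_0)\ge2$. The second part of (4) follows.

*Step 2: dispersion occurs at a positive rate.* Fix $c\in(\bar g,1]$; if there is no such $c$, there is nothing to prove. Mark $x$ if the forest below the states $x\{u,hu\}^k$ violates (4). For the analysis only, divide the run into phases. A phase that starts at a marked state is one cycle.

A phase that starts at an unmarked state first runs $k$ cycles. If their event sequence is a word $v\in\{u,hu\}^k$, raise a flag with probability $p^{2k}/\mathbf P_G(v)$. Given the flag, the state is uniform on the $M$ subtrees and the record of the phase is $u^k$. The phase then continues for $\tau\wedge H$ further cycles. Without a flag it ends.

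By (4), the expected reward of such a phase at offset $c$ is at most
$$\frac{2k}p+Mp^{2k}\Big(1-(c-\bar g)\sum_{t<H}(t+t_0)^{-19/20}\Big).$$
The series diverges, so this is negative for a large fixed $H$. Adding up the phases gives $V_N^c\le(2/p)(Nm_N+k+H)$.

By Lemma 3.2, $\limsup_N\mathbf E(V_N^c)^+/N\le2K\eta^\kappa/p$. Since $\eta$ is arbitrary, $g\le c$. ∎

### 3.3 Short Lists of Hypotheses

If knowledge of the plant is useful at all, an optimal supervisor must keep its posterior concentrated most of the time. This lets us concatenate finite horizon solutions.

**Lemma 3.5 (Blocks).** Suppose $g>\bar g$, and let $\varepsilon>0$. For all sufficiently large $M$, and then all sufficiently large $T$, there are $t\in[T/2,T]$ and a randomized procedure for $M$ independent trees with these properties.

* It reads labels only at levels below $t$ and at depths at most $2T/p$.
* It supervises $t$ cycles, and then lists at most $M$ entry points of level $t$, each of depth at most $2T/p$.
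* From each root, averaged over the labels, its reward at offset $g$ is at least $-\varepsilon T$, and the list contains $X_t$ with probability at least $1-\varepsilon$.

*Proof.* All rewards are at offset $g$. Put $\Delta=g-\bar g$ and take a small $\varepsilon'$. Mark $x$ if $V_W^g(x)>\varepsilon'W$. By (3), we can fix $W$ so that the probability $\eta$ of a mark satisfies $K\eta^\kappa\le\varepsilon'$.

Let $S$ be a deterministic supervisor within 1 of $V_T^g[M]$. Call $x$ *light* at time $t$ if $b_t(x)<1/M$, and let $\ell_t$ be the total light mass. Any fixed supervisor $S'$ has $\mathbf EJ_W^g(x,S')\le-\Delta W$. Call $t$ *exceptional* for a record if
$$\sup_{S'}\sum_{x\text{ light}}b_t(x)J_W^g(x,S')>-\Delta W\ell_t+\varepsilon'W .$$

Fix a record. This event depends only on the levels below $t+W$. By Lemma 3.4, given the levels below $t$, it has probability at most $\exp(-M^{1/4})$ for large $M$. Treating each residue class modulo $W$ separately, more than $\varepsilon'T$ times $t<T$ are exceptional with probability at most
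$$W\,2^{T/W+1}\exp(-M^{1/4}\varepsilon'T/W).$$
For large $M$ this survives a union bound over the $(2B)^{2T/p+1}$ records of length at most $2T/p$. With (F1), the expected number of exceptional times along the actual run is therefore at most $\varepsilon'T+o(T)$.

Let $r_t$ be the $\mathbf E$-expected reward of cycles $t+1,\dots,t+W$. Bounding the continuation from each non-light state by $V_W^g(x)^+$ gives
$$\frac{r_t}W+\Delta\,\mathbf E\ell_t\le e_t:=2\varepsilon'+C\,\mathbf P(X_t\text{ is marked})+C\,\mathbf P(t\text{ is exceptional}).$$
Here $C$ depends only on $p$. By Lemma 3.2, applied to each of the $M$ trees, $\sum_{t<T}e_t\le C\varepsilon'T$ for large $T$. By Lemma 3.3, $\sum_{t<T}r_t/W\ge-\varepsilon'T$.

So some deterministic $t\in[T/2,T)$ has $\mathbf E\ell_t\le C\varepsilon'/\Delta$. The expected reward of cycles $t+1,\dots,T$ is at most $\sum_{t'<T}e_{t'}+O(W)$. Hence that of the first $t$ cycles is at least $-C\varepsilon'T$. After $t$ cycles, list the non-light states of depth at most $2T/p$.

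To meet the reading restriction, sample the forbidden labels privately, and use the supervisor and list of the resulting simulated forest. This forest has the correct law. Its first $t$ cycles can be coupled with the real ones unless the depth exceeds $2T/p$, which has probability $o(1)$.

Finally, permute the trees at random, so that all roots have the same averaged performance. Take $\varepsilon'$ small. ∎

### 3.4 Positive Drift

**Lemma 3.6 (Localization).** Let $\mathcal F_t$ consist of the first $t$ cycles, the event probabilities below level $t$, and any randomness independent of the remaining event probabilities. Suppose the rule $s$ used in cycle $t+1$ is $\mathcal F_t$-measurable. For $0<\alpha\le\min(\alpha_0,1)$,
$$\mathbf E\big[b_{t+1}(X_{t+1})^{-\alpha}\mid\mathcal F_t\big]\le b_t(X_t)^{-\alpha}\,\mathbf E_se^{-\alpha\xi}+C. \tag{5}$$
In particular, if a rule with $D(s)>0$ is repeated from the root, then $\sup_t\mathbf E\,b_t(X_t)^{-\alpha}<\infty$ for small $\alpha$.

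*Proof.* Write $X=X_t$, and let $(y,w)$ be the outcome of cycle $t+1$. By Bayes' rule,
$$\frac1{b_{t+1}(X_{t+1})}\le\frac1{P_X(y,w)}+\frac{\sum_{x\ne X}b_t(x)P_x(y)}{b_t(X)P_X(y,w)} .$$
Given $\mathcal F_t$, the subtree at $X$ and $(y,w)$, the sum in the numerator has mean at most $\bar P(y)$. Now (5) follows from the subadditivity and concavity of $a\mapsto a^\alpha$ and Lemma 3.1. The same lemma gives $\mathbf E_se^{-\alpha\xi}=1-\alpha D(s)+O(\alpha^2)$, which proves the last claim. ∎

**Proposition 3.2.** Let $\chi$ be non-constant and independent of $\tilde\pi$. Then $\bar g=\mathbf E\chi$, and $D^\star>0$ implies $g>\bar g$.

*Proof.* Under a rule the trajectory is independent of the values of $\chi$, so $\bar g=\mathbf E\chi$. Work at this offset.

Choose $s$ with $D(s)>0$ and $\alpha$ with $\mathbf E_se^{-\alpha\xi}<1$. Use $s$ in every cycle except one in every $j$, which we call *special*. Include all values of $\chi$ in $\mathcal F_t$. For a large fixed $j$, (5) keeps $\mathbf Eb_t(X_t)^{-\alpha}$ bounded, whatever $\mathcal F_t$-measurable rules the special cycles use. By Jensen's inequality, $\mathbf E\max_xb_t(x)\ge c_1$.

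Let cycle $t+1$ be special. Let $s_1$ accept every event, and let $s_2$ disable every controllable event. Let $\zeta_i(x)$ be the expected reward of cycle $t+2$, given all values of $\chi$, when cycle $t+1$ starts at $x$ and uses $s_i$. It is a fixed linear combination of the centered values of $\chi$ at level $t+1$ below $x$.

The differences $\zeta_1(x)-\zeta_2(x)$ are i.i.d., centered, and independent of $b_t$. They are non-degenerate, because for $\sigma\in\Sigma_c$ only $s_1$ can reach $x\sigma$. Use the rule that maximizes $\sum_xb_t(x)\zeta_i(x)$. Cycle $t+2$ then has expected reward
$$\tfrac12\,\mathbf E\Big|\sum_xb_t(x)\big(\zeta_1(x)-\zeta_2(x)\big)\Big|\ \ge\ \tfrac12\,\mathbf E\max_xb_t(x)\cdot\mathbf E|\zeta_1-\zeta_2|\ \ge\ c_1 .$$
Every other cycle has expected reward zero, since the values of $\chi$ at its level are never consulted. Thus $\mathbf EV_T^{\bar g}\ge c_1T$ for large $T$, and $g>\bar g$. ∎

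## 4. Optimal Control of the Finite Plant

We use the following standard coupling. Suppose a procedure starts at a fixed state and makes at most $R$ queries for labels or transitions of states already discovered. It sees the same law in $G_n$ as in the tree, up to total variation $(R+1)^2/n$. Running the plant counts as making queries.

The next lemma is the finite analogue of Lemma 3.2. It holds for all small sets simultaneously, and is proved in Appendix A.

**Lemma 4.1 (Small sets).** There is $K_1$ such that, with $N_0=\lceil K_1\log n\rceil$, the following holds. For every sequence $\eta_n\to0$ there is a sequence $\eta_n'\to0$ such that whp
$$\mathbf P_G(Z_d\in A)\le\eta_n'$$
for all sets $A$ with $|A|\le\eta_nn$, all $d\ge N_0$, all initial states and all spreading walks.

For $N_0\le N=O(\log n)$, (F1) and (F2) then give, uniformly over these sets, initial states and supervisors,
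$$\mathbf E_G\#\{N_0\le t<N:X_t\in A\}=o(\log n). \tag{6}$$

### 4.1 Locating the State

**Lemma 4.2 (Acquisition).** Suppose $D^\star>0$, and put $r=\lceil\sqrt{\log n}\rceil$. There are a rule $s$ with $D(s)>0$ and a constant $K_2\ge K_1$ with the following property. After $t_1=\lceil K_2\log n\rceil$ cycles of $s$, a decoder that sees only $G_n$ and the record outputs $X_{t_1-r}$ with $\mathbf P$-probability $1-o(1)$, from any fixed initial state.

*Proof.* Mix a rule of positive drift with a small probability of accepting everything. The resulting rule $s$ has positive drift, and the last letter $a_i$ of cycle $i$ is non-degenerate. Put $\gamma=D(s)/2$, $\ell=\lceil(\log n)^{1/4}\rceil$ and $t=t_1$.

A *candidate* is a self-avoiding path in $G_n$ with moves $w_1a_1\cdots w_ta_t$, where each $w_i\in\Sigma_h^*$ has length at most $\ell$. We require every $r$ consecutive cycles to have total score at least $\gamma r$, computed with the observed records $y_i$. Let $x_i$ be the candidate's state after $i$ cycles. The decoder outputs $x_{t-r}$ for any candidate.

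Let $A$ be the set of states on the true path. The following hold with probability $1-o(1)$.

(a) *The true path is a candidate, and no two distinct windows of $r$ consecutive letters $a_i$ agree.* By the coupling with the tree, the path is self-avoiding and its cycles are i.i.d. The remaining failure probabilities are at most $t\lambda^\ell$, $te^{-c_1r}$ and $t^2e^{-c_1r}$.

(b) *No path of at most $(r+1)(\ell+1)$ moves that begins in $A$ with a transition unused by the true path visits $A$ again.* Exploring these paths reveals $n^{o(1)}$ new transitions, and each hits $A$ with probability $|A|/n$.

Next, condition on $\delta$, the true run and the labels in $A$. The other labels remain i.i.d. Fix a state $x$ and a window of $m$ cycles. Sum the exponential of the total score over all self-avoiding paths from $x$ that match this window and avoid $A$. The conditional mean of this sum is at most one, since $\sum_w\mathbf EP_x(y,w)=\bar P(y)$. So one of these paths has score at least $\gamma m$ with probability at most $e^{-\gamma m}$. Union bounds give two more facts with probability $1-o(1)$.

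(c) *Every candidate meets $A$ within its first $m_0=r\lfloor t/(2r)\rfloor$ cycles.* The failure probability is at most $ne^{-\gamma m_0}$, which tends to zero for large $K_2$.

(d) *No candidate has a window of $r$ cycles that avoids $A$ and starts within $\ell+1$ moves of $A$.* The failure probability is at most $t|A|B^{\ell+2}e^{-\gamma r}$.

By (c), a candidate joins the true path by cycle $m_0$. If it then took an unused transition in a cycle $i\le t-r$, (b) would produce a window forbidden by (d). So it follows the true path throughout cycles $m_0+1,\dots,t-r$.

Cycles end exactly at observable moves. Hence the candidate's cycle boundaries on this stretch are true boundaries, with a constant shift of index. By (a), the shift is zero. Thus $x_{t-r}=X_{t-r}$. ∎

### 4.2 Performance over a Logarithmic Horizon

**Proposition 4.1.** There is $K_0$ such that, for every fixed $\Lambda\ge K_0$ and $N=\lceil\Lambda\log n\rceil$, whp:

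1. $V_N^g(q)\le K_0\log n$ for every $q$;
2. some supervisor $S$ has $J_N^g(q,S)\ge-K_0\log n$ for every $q$.

*Proof.* All rewards are at offset $g$.

*Upper bound.* Take $T=\lfloor\sqrt{\log n}\rfloor$. The ball of depth $2T/p$ about a state has $n^{o(1)}$ states. So the coupling, (F1) and (3) give $\mathbf EV_T^g(q)^+=o(T)$ in $G_n$. By Markov's inequality, for some $\eta_n\to0$, whp at most $\eta_nn$ states have $V_T^g(q)>\eta_nT$.

Now (1) and (6) show that whp, for every initial state and supervisor,
$$\mathbf E_G[\text{reward of cycles }N_1+1,\dots,N_2]\le o(\log n)\qquad(N_0\le N_1\le N_2\le N), \tag{7}$$
with a deterministic and uniform error term. The first $N_0$ cycles earn at most $2N_0/p$. This proves part 1.

*A supervisor that is good on average.* We construct a supervisor that runs $t_1$ preliminary cycles and then $N'$ working cycles, where
$$0\le N-2N_0-t_1-N'\le\log n .$$
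It does not know the initial state $q$. We show that the expected reward $J'(q)$ of its working cycles satisfies
$$\mathbf EJ'(q)\ge-o(\log n). \tag{8}$$

Suppose $g=\bar g$. Take $t_1=N_0$, and repeat a rule whose mean reward on the tree is at least $-1/n$. The coupling gives (8).

Suppose $g>\bar g$. Then $D^\star>0$ by Proposition 3.1, and the preliminary cycles are those of Lemma 4.2. Up to an event of probability $o(1)$, we may analyze an ideal supervisor that is simply told $X_{t_1-r}$.

Fix $\varepsilon>0$ and a large $M$. The ideal supervisor unfolds the plant from $X_{t_1-r}$ to depth $2r/p$. It lists the $M$ most likely positions in this unfolding, given the last $r$ cycles. It then runs successive blocks of Lemma 3.5 with $T=\lfloor p\log n/(8\log B)\rfloor$. Each block starts from the trees below the previous list. Short lists are padded with privately sampled trees, whose states are discarded from the next list.

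The number $k$ of blocks is bounded in terms of $\Lambda$ and $\mu$. The run makes $n^{1/4+o(1)}$ queries with probability $1-o(1)$, so we may analyze it on the tree. There, by Lemma 3.6, the first list misses the state with probability at most $CM^{-\alpha}+o(1)\le\varepsilon$.

At the start of each block, the list and the true state depend only on labels of lower levels. The trees below the list are therefore fresh, and Lemma 3.5 applies whenever the list contains the state. Some list misses the state with probability at most $(k+1)\varepsilon$. So the working cycles earn at least $-k\varepsilon T-(k+1)\varepsilon\cdot2N/p$ in expectation.

By (F1), the coupling errors cost $o(\log n)$. Letting $\varepsilon\to0$ slowly with $n$ gives (8).

*From the average to every state.* By (7), whp $J'(q)\le o(\log n)$ for all $q$. Also $|J'(q)|\le2N/p$ always. With (8), this gives $\frac1n\sum_q\mathbf EJ'(q)^-=o(\log n)$. So whp the set $A=\{q:J'(q)<-\log n\}$ has size $o(n)$.

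Precede the supervisor by a number of arbitrary cycles drawn uniformly from $[N_0,2N_0)$, and pad the end to make $N$ cycles in all. By (6), from every initial state, the constructed supervisor is started in $A$ with probability $o(1)$. The total expected reward is thus at least
$$-\log n-o(\log n)-\frac2p(N-N').$$
This is at least $-K_0\log n$, with $K_0$ independent of $\Lambda$. ∎

### 4.3 The Optimal Control Algorithm

An *$(N,L)$-epoch* ends after $N$ cycles or $L$ observed events, whichever comes first. Let $\mathscr P$ be the matrix of hidden transition probabilities, which is the phantom automaton of [6], and put $R=(\mathbb I-\mathscr P)^{-1}$.

For an observable $\sigma$, let $\Pi^\sigma$ have the entries $\tilde\pi(x,\sigma)$ at the positions $(x,\delta(x,\sigma))$, and zeros elsewhere. Put $\Gamma^\sigma=R\Pi^\sigma$ and $\Gamma^{\bar\sigma}=R\,\mathrm{diag}(\tilde\pi(\cdot,\sigma))$, and extend $\Gamma$ multiplicatively to records.

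We describe supervisors in sequence form [14]. A *plan* is a function $\phi\ge0$ on the records of an epoch, equal to 1 on the empty record, such that
$$\phi(z\sigma)=\phi(z)\quad(\sigma\in\Sigma_u),\qquad\phi(z\sigma)+\phi(z\bar\sigma)=\phi(z)\quad(\sigma\in\Sigma_c).$$
Every supervisor induces a plan. Every plan is realized by enabling $\sigma$ after $z$ with probability $\phi(z\sigma)/\phi(z)$. The expected total of $\chi-c$ over an epoch from $q$ is
$$\Phi_c(q,\phi)=\sum_{z\text{ unfinished}}\phi(z)\,\big[\Gamma^zR(\chi-c\mathbf 1)\big]_q ,$$
which is linear in $\phi$.

**Algorithm 4.1.** For $L=1,2,\dots$, each $N\le L$, and each multiple $c$ of $\varepsilon/4$ in $[-2,1]$, run two tests by linear programming.

1. Does some plan $\phi$ have $\Phi_c(q,\phi)\ge0$ for every $q$?
2. Is $\Phi_{c+\varepsilon}(q,\phi')\le0$ for every $q$ and every plan $\phi'$?

If both answers are yes, return $[c,c+\varepsilon]$ and the supervisor that uses $\phi$ afresh in each epoch.

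### 4.4 Correctness & Computational Complexity

*Proof of Theorem 2.1.* Suppose both tests succeed on some plant. Condition on the entire past at the start of an epoch. Under the returned supervisor, the epoch has non-negative expected total of $\chi-c$. Under any supervisor, it has non-positive expected total of $\chi-c-\varepsilon$.

Epoch lengths have bounded conditional second moments. Freezing the discount factor at the start of each epoch therefore changes $\nu_\theta$ by $O(\theta)$. So the returned supervisor certifies $[c,c+\varepsilon]$. This argument also applies to irrational labels.

Now apply Proposition 4.1 with $\Lambda=8K_0/\varepsilon$, and put $L=\lceil2N/p\rceil$. By (F1), truncation at $L$ observed events changes expected rewards by $o(N)$. Every epoch has at least $N$ events. So whp both tests succeed for every $c\in[g-3\varepsilon/4,\,g-\varepsilon/4]$, and this interval contains a grid point. This proves part 1.

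The algorithm therefore halts whp at some $L=O(\varepsilon^{-1}\log n)$. Each linear program has at most $(2B)^{L+1}$ variables, and its coefficients have bit length polynomial in $L$ and the input length. This proves part 2.

Part 3 follows from Propositions 3.1 and 3.2. When $g=\bar g$, the supervisor in Proposition 4.1 can use the same rule in all its cycles. The epoch argument then shows that repeating this rule is asymptotically optimal. ∎

## 5. Illustrative Examples

Let $\bar\pi=\mathbf E\tilde\pi$, let $\rho=\bar\pi(\Sigma_h)$, and let $\mathsf H$ denote entropy. Define
$$I=\mathsf H(\bar\pi)-\mathbf E\,\mathsf H(\tilde\pi),\qquad H_{\rm hid}=-(1-\rho)\log(1-\rho)-\sum_{\sigma\in\Sigma_h}\bar\pi(\sigma)\log\bar\pi(\sigma).$$
Thus $I$ is the information that one event carries about its state's label. The number $H_{\rm hid}$ is the entropy of which hidden event, if any, occurs.

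**Proposition 5.1.** $\ \dfrac{I-H_{\rm hid}}{1-\rho}\le D^\star\le\dfrac I{p^2}-pH_{\rm hid}$.

*Proof.* If every event is accepted, a cycle has $1/(1-\rho)$ events on average, each at a fresh state. The word $w$ is independent of $y$ and has entropy $H_{\rm hid}/(1-\rho)$. So the drift of this rule equals the lower bound.

Under any rule, the information between the labels and the outcome is at most the expected sum, over the events of the cycle, of the relative entropy of $\tilde\pi(x,\cdot)$ with respect to $\bar\pi$. A cycle visits at most $1/p$ states on average. Each generates at most $1/p$ events on average, given its label. This bounds the information by $I/p^2$. The record $y=u$ alone contributes at least $pH_{\rm hid}$ to the conditional entropy of $w$. ∎

Both regimes therefore occur. Disabling events in order to listen can also carry a plant across the threshold.

**Example 5.1.** Let $\Sigma_c=\{a,b\}$, and let the only other letters be $u$ and $h$, each of probability $\rho$. Give $a$ and $b$ the probabilities $(1-2\rho)(1\pm\beta)/2$, with a fair random sign at each state. Put $\beta^2=\rho\sqrt{\log(1/\rho)}$.

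As $\rho\to0$, $I=O(\beta^2)=o(H_{\rm hid})$, so the unsupervised plant has negative drift. Now accept only the $k$th controllable event of each cycle, where $k=\lceil\rho^{-1}(\log(1/\rho))^{-1/4}\rceil$. Since $k\rho\to0$, the mean length of $w$ tends to zero, and so does its entropy. Since also $k\beta^2\to\infty$, the record reveals the sign of the starting state with probability tending to one. Hence $D^\star\ge\log2-o(1)$.

## 6. Summary, Conclusions & Future Work

Infinite horizon supervision of a partially observed PFSA is not approximable in the worst case. For the random plants of Definition 2.3 it has a certified polynomial-time approximation scheme, with high probability and whatever the quality of the observations. The tractability proposed in [6] thus holds in a typical-case sense, though by a different algorithm.

### 6.1 Future Work

The following questions are not settled here.

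1. Can the exponent in the running time be made independent of $\varepsilon$?
2. Does the theorem hold when the supervisor cannot tell whether a disabling command took effect?
3. Which deterministic properties of the transition graph can replace its randomness?

## Appendix A. Proof of Lemma 4.1

Explore breadth-first from a set of roots, and call a transition a *collision* if it leads to a state already discovered. The other revealed transitions form a forest.

**Very small sets.** Put $k_*=\lfloor\log n/(5\log B)\rfloor$. The exploration to depth $k_*$ from one root has two or more collisions with probability at most $B^{4k_*+4}/n^2=o(1/n)$. So whp every root has at most one.

In that case at most two paths of length $k_*$ join any two states: one that avoids the collision and one that uses it. Put $\gamma=\log(1/\lambda)/(10\log B)$. Then a spreading walk is in a given set of size at most $n^\gamma$ after $k_*$ moves with probability at most $2n^\gamma\lambda^{k_*}=o(1)$.

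**Shrinking a set.** Fix a small $\beta>0$, depending on $B$ and $p$. For large $L\le(1-\gamma)\log n$, put
$$j=\lfloor\beta L\rfloor,\qquad k=\lfloor L/(6\log B)\rfloor,\qquad n_1=ne^{-(1+\beta)L}.$$
For a set $A$, let $U(A)$ be the set of states from which some spreading walk is in $A$ after $k$ moves with probability greater than $4\lambda^j$. We claim that, except with probability $Ce^{-L}+Cn^{-\gamma/4}$,
$$|A|\le ne^{-L}\ \Longrightarrow\ |U(A)|\le n_1\qquad\text{for all }A. \tag{9}$$

Put $b=B^{j+1}$, $r=\lceil L\rceil$ and $R=e^3rb^2$. For small $\beta$ we have $n_1\ge n^{\gamma/2}$ and $b^2\le B^2n^{\gamma/4}$. Let $Y_v$ be the number of states whose depth-$j$ ball meets that of $v$.

Explore the ball of $v$, and then the balls of $r$ independent uniform states. Each of the latter hits the earlier ones with conditional probability at most $rb^2/n$. Hence $\mathbf EY_v^r\le(rb^2)^r$, and $\mathbf P(Y_v>R)\le e^{-3L}$.

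Call $v$ *regular* if $Y_v\le R$ and its depth-$j$ exploration has no collision. The expected number of irregular states is at most $ne^{-3L}+b^2$. So there are at most $n_1/2$ of them, outside an event of the stated probability.

Put $m=\lceil n_1/(2R)\rceil$, so that $m\le ne^{-L}$. An exploration to depth $k$ from $m$ roots reveals at most $mB^{k+1}$ transitions. The probability that some set of $m$ roots has at least $3m$ collisions is at most
$$\Big(\frac{en}m\Big)^m\Big(\frac{B^{2k+2}m}n\Big)^{3m}\le(eB^6e^{-L})^m\le Ce^{-L}.$$

Suppose that neither exceptional event occurs, that $|A|\le ne^{-L}$, and that $|U(A)|>n_1$. Greedily select $m$ regular states of $U(A)$ with disjoint depth-$j$ balls. In the exploration from them, every collision leaves a state of depth at least $j$.

A path of $k$ moves from one of these roots either stays in the forest or has a first collision. In the first case its endpoint determines the root and the path. In the second case that collision determines the root and more than $j$ initial moves. So, for any choice of spreading walks, the probabilities of ending in $A$ sum over the roots to at most $|A|\lambda^k+3m\lambda^j$.

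For large $L$, $|A|/m\le2Re^{\beta L}\le e^{(2\log B+3)\beta L}$. For small $\beta$ this gives $|A|\lambda^k\le m\lambda^j$. The average probability is then at most $4\lambda^j$, contradicting the definition of $U(A)$. This proves (9).

**Iteration.** Put $L_i=(1+\beta)^i\log(1/\eta_n)$, and apply (9) at each scale $L_i\le(1-\gamma)\log n$. There are $O(\log\log n)$ scales, and their failure probabilities sum to $o(1)$. Starting from $A_0=A$, put $A_{i+1}=U(A_i)$, with parameters $j_i$ and $k_i$. Conditioning on all but the last $k_i$ moves gives
$$\mathbf P_G(Z_d\in A_i)\le4\lambda^{j_i}+\mathbf P_G(Z_{d-k_i}\in A_{i+1}).$$
The last set has size at most $n^\gamma$, so the first step applies to it. Finally, $\sum_i\lambda^{j_i}\to0$, and $k_*+\sum_ik_i\le K_1\log n$ for a constant $K_1$ independent of $\eta_n$. ∎

## Appendix B. A Potential Function for Non-Positive Drift

Put $F(z)=z^{3/2}/(1+z^{3/2})$ for $z>0$, and $F(z)=0$ otherwise. Define
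$$U_m(d)=m^{19/20}F(d/m^{3/5}).$$

**Lemma B.1.** Suppose $D^\star\le0$, and fix $A>0$. For all large $m$, all $d>0$ and all rules $s$,
$$\mathbf E_sU_{m+1}\big(d-\xi-A\log(1+1/m)\big)\ge U_m(d).$$

*Proof.* Put $\zeta=-\xi-A\log(1+1/m)$, $z=d/m^{3/5}$ and $v=\zeta/m^{3/5}$. Then $\mathbf E_sv\ge-Am^{-8/5}$.

The function $F$ is continuously differentiable, with $0\le F'\le C$. For $z>0$,
$$F''(z)=\frac{3\,(1-5z^{3/2})}{4\,z^{1/2}(1+z^{3/2})^3}.$$
So $F''\ge-C$ on $(0,\infty)$, $F''\ge c_1$ on $(0,1/4]$, and $F$ is convex on $(-\infty,1/4]$. In particular, the remainder $\mathcal R=F(z+v)-F(z)-F'(z)v$ is always at least $-Cv^2$.

Suppose $z\le1/8$. Then $\mathcal R\ge0$ for $v\le0$, and $\mathcal R\ge c_1v^2$ for $0\le v\le1/8$. By Lemma 3.1, for large $m$,
$$m^{6/5}\,\mathbf E_s\mathcal R\ge c_1\mathbf P_s\big(1\le\zeta\le m^{3/5}/8\big)-C\,\mathbf E_s\big[\zeta^2;\zeta>m^{3/5}/8\big]\ge c_1 .$$
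This dominates the linear term, so $\mathbf E_sF(z+v)\ge F(z)$.

Suppose $z>1/8$. Then $F(z)\ge F(1/8)$, so $\mathbf E_sF(z+v)\ge(1-Cm^{-6/5})F(z)$.

Finally, $F(z/a)\ge a^{-3/2}F(z)$ for $a\ge1$. Hence $U_{m+1}\ge(1+1/m)^{1/20}U_m$ pointwise. For large $m$ this factor outweighs $1-Cm^{-6/5}$, which proves the lemma in both cases. ∎

## References

[1] A. Asadi, K. Chatterjee and D. Lurie, *The complexity of approximating the value in revealing POMDPs with long-run average objectives*, arXiv:2609.01099, 2026.

[2] C. Bordenave, P. Caputo and J. Salez, *Random walk on sparse random digraphs*, Probab. Theory Related Fields, 170 (2018).

[3] K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto, *Approximating the uniform value in hidden stochastic games with Doeblin condition*, arXiv:2602.06480, 2026.

[4] K. Chatterjee, R. Saona and B. Ziliotto, *Finite-memory strategies in POMDPs with long-run average objectives*, Math. Oper. Res., 47 (2022).

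[5] I. Chattopadhyay and A. Ray, *Language-measure-theoretic optimal control of probabilistic finite-state systems*, Int. J. Control, 80 (2007), pp. 1271–1290.

[6] I. Chattopadhyay and A. Ray, *Optimal control of infinite horizon partially observable decision processes modelled as generators of probabilistic regular languages*, Int. J. Control, 83 (2010), pp. 457–483; arXiv:0907.2738.

[7] A. Condon and R. J. Lipton, *On the complexity of space bounded interactive proofs*, Proc. FOCS, 1989.

[8] R. M. Fano, *A heuristic discussion of probabilistic decoding*, IEEE Trans. Inform. Theory, 9 (1963).

[9] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove, *Approximating the reachability value of posterior-deterministic POMDPs*, arXiv:2602.07473, 2026.

[10] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, *Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer*, arXiv:2501.00547, 2025.

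[11] N. Golowich, A. Moitra and D. Rohatgi, *Planning in observable POMDPs in quasipolynomial time*, arXiv:2201.04735, 2022.

[12] J. D. Hamkins and A. Miasnikov, *The halting problem is decidable on a set of asymptotic probability one*, Notre Dame J. Formal Logic, 47 (2006).

[13] S. W. P. Kim and A. Lamacraft, *The planted directed polymer: inferring a random walk from noisy images*, arXiv:2404.07263, 2024.

[14] D. Koller, N. Megiddo and B. von Stengel, *Efficient computation of equilibria for extensive two-person games*, Games Econom. Behav., 14 (1996).

[15] R. Lyons, *A simple path to Biggins' martingale convergence for branching random walk*, in Classical and Modern Branching Processes, Springer, 1997.

[16] O. Madani, S. Hanks and A. Condon, *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artif. Intell., 147 (2003).

[17] S. Tatikonda and S. Mitter, *Control under communication constraints*, IEEE Trans. Automat. Control, 49 (2004).

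[18] A. L. Yuille and J. M. Coughlan, *Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking*, IEEE Trans. Pattern Anal. Mach. Intell., 22 (2000).
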